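# On the Estimation of Smooth Symmetric Functionals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A functional $T$ on $\mathbb R^n$ is called symmetric if it does not depend on the signs of the coordinates. We study the estimation of $T(x)$ from $y_j=x_j+\sigma_jz_j$, with independent standard normal $z_j$ and known $\sigma_j$. We assume that $\|x\|\le1$ and that the derivatives $\partial_j^2T$ and $\partial_i^2\partial_j^2T$ are bounded by one on the ball of radius 2. No additive or polynomial form is assumed.

On every solid, quadratically convex constraint set, the minimax root mean squared error for $T$ is at most a universal constant times the corresponding error $r$ for $\|x\|^2$. For each $T$, the lower bound obtained by testing two hypercubes is attained, up to universal constants and an additive term $r^{4/3}\log^{1/3}(n+1)$. On the unit ball with a common noise level $\sigma$, the minimax mean squared error is

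$$\max_{\|x\|\le1}\Big\{\sigma^2\|\nabla T(x)\|^2+\frac{\sigma^4}{2}\sum_j[\partial_j^2T(x)]^2\Big\}+o(\sigma^2+n\sigma^4)$$

whenever $\sigma^2+n\sigma^4\to0$. With symmetry, four derivatives therefore give uniform consistency for $n=o(\sigma^{-4})$. Without symmetry, it is known that no fixed number of derivatives does so unless $n=o(\sigma^{-2})$.

*AMS 2020 subject classifications.* Primary 62C20; secondary 62G05.

*Key Words and Phrases.* Symmetric functionals, hypercube subproblems, modulus of continuity, minimax risk, quadratically convex sets, multilinear interpolation.

## 1. Introduction

The estimation of quadratic functionals was worked out by Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991). Fan obtained his lower bound by testing the origin against the vertices of a hypercube. That bound holds for every functional that is constant on such sets of vertices, and he suggested that it would be useful beyond the quadratic case. His matching estimators, however, rely on the functional being a weighted sum of squares. Does the hypercube also measure the difficulty of a symmetric functional that has no algebraic form?

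We observe

$$y_j=x_j+\sigma_jz_j,\qquad j=1,\dots,n,\tag{1.1}$$

where the $z_j$ are independent $N(0,1)$, the $\sigma_j>0$ are known, and $x$ lies in a subset $\Sigma$ of the Euclidean unit ball. The functional is *symmetric* in Fan's sense:

$$T(\pm x_1,\dots,\pm x_n)=T(x_1,\dots,x_n).\tag{1.2}$$

Invariance under permutations is not assumed. Let $\mathcal S$ be the class of symmetric functionals that are four times continuously differentiable on $\{\|x\|<2\}$ and satisfy there

$$|\partial_j^2T|\le1,\qquad|\partial_i^2\partial_j^2T|\le1\qquad(1\le i,j\le n).\tag{1.3}$$

Condition (1.3) is weaker than bounding the second and fourth Fréchet derivatives. We write

$$R(T,\Sigma)=\inf_{\hat T}\sup_{x\in\Sigma}\{E_x(\hat T-T(x))^2\}^{1/2},\qquad Q(x)=\sum_jx_j^2 .$$

Since the noise levels may differ, a weighted sum $\sum\lambda_jx_j^2$ with $\lambda_j>0$ reduces to $Q$ by rescaling the coordinates.

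We show that on every solid, quadratically convex set, *no functional in $\mathcal S$ is harder to estimate than $Q$*, apart from a universal constant. For each individual $T\in\mathcal S$, the risk is determined by the hardest pair of hypercubes, up to constants and a remainder of higher order in the risk of $Q$. On the ball with equal noise levels we also find the asymptotic constant.

The source of difficulty is easy to describe. By (1.2), $T(x)=F(\theta)$ with $\theta_j=x_j^2$, and $y_j^2-\sigma_j^2$ is unbiased for $\theta_j$. But $F$ is defined only for nonnegative arguments, and a fixed fraction of these estimates may be negative. When $\sigma_j=\sigma$, replacing them by zero can cost $n\sigma^2$, whereas the target error is $\sigma+\sqrt n\,\sigma^2$. Extending $F$ by reflection, one coordinate at a time, can multiply its derivative bounds by a constant at each of $n$ steps.

We instead interpolate $F$ multilinearly on a lattice and add a small positive shift to the estimates. The interpolation weights are then still signed. Nevertheless, the shift makes the interpolation a contraction in mean square in each coordinate, so nothing accumulates with the dimension.

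The closest earlier work is the theory of general smooth functionals, begun by Ibragimov, Nemirovskii and Khas'minskii (1987) and developed by Nemirovski (2000), Koltchinskii and Zhilova (2021) and Koltchinskii and Li (2023). It starts from a consistent estimator of $x$. Our results continue to hold when no such estimator exists. A second line of work treats additive functionals $\sum\phi(x_j)$ and their integral analogues; see Lepski, Nemirovski and Spokoiny (1999), Polyanskiy and Wu (2019) and Zhou and Li (2021). There the coordinates can be treated separately, which is not possible here. Our description of the risk by a modulus follows the program of Donoho and Liu (1991) for linear functionals.

**Content.** Section 2 gives the hypercube bound. Section 3 constructs the estimator and shows that it is asymptotically linear in the estimated squares. Section 4 treats quadratically convex sets. Section 5 gives the exact risk on the ball and compares it with the theory without symmetry. Section 6 examines the smoothness assumption and the remainder, and Section 7 gives examples and limitations. The remaining proofs are in Section 8. Throughout, $c$ and $C$ denote positive universal constants.

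## 2. The hypercube bound

Write $x^2=(x_1^2,\dots,x_n^2)$. We call $\Sigma$ *solid and quadratically convex* if $\Sigma=\{x:x^2\in K\}$, where

- $K$ is a nonempty compact convex subset of $\{\theta\ge0:\|\theta\|_1\le1\}$;
- $0\le\theta'\le\theta$ and $\theta\in K$ imply $\theta'\in K$.

Hyperrectangles, ellipsoids and weighted $l_p$-bodies with $p\ge2$ are examples, once they are scaled to lie in the unit ball (Donoho, Liu and MacGibbon (1990)).

The *hypercube* of $\theta$ is the set of points $(\pm\sqrt{\theta_1},\dots,\pm\sqrt{\theta_n})$; its edges need not be equal. If $x$ is uniform on this set, the $y_j$ are independent with laws

$$\tfrac12N(\sqrt{\theta_j},\sigma_j^2)+\tfrac12N(-\sqrt{\theta_j},\sigma_j^2).\tag{2.1}$$

**Lemma 1.** *The Fisher information $I_j(\theta_j)$ of (2.1) satisfies*

$$I_j(\theta_j)\le\min\Big\{\frac1{4\sigma_j^2\theta_j},\ \frac6{\sigma_j^4+\sigma_j^2\theta_j}\Big\},$$

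*and $2\sigma_j^4I_j(\theta_j)\to1$ as $\theta_j/\sigma_j^2\to0$.*

Accordingly, define

$$d^2(\theta,\theta')=\sum_j\frac{(\theta_j-\theta_j')^2}{\sigma_j^4+\sigma_j^2(\theta_j+\theta_j')}.$$

The *hypercube modulus* of $T(x)=F(x^2)$ is

$$\omega(T)=\sup\{|F(\theta)-F(\theta')|:\ \theta,\theta'\in K,\ d(\theta,\theta')\le1\}.\tag{2.2}$$

From now on we put $r=\omega(Q)$. Corollary 2 will show that $r$ is of the order of $R(Q,\Sigma)$.

We use two elementary facts. First, if the segment from $\theta$ to $\theta'$ is cut into $k$ equal pieces, the endpoints $u,u'$ of each piece satisfy $u+u'\ge(\theta+\theta')/k$. Hence

$$d^2(u,u')\le d^2(\theta,\theta')/k.\tag{2.3}$$

Second, the coordinatewise minimum $\theta\wedge\theta'$ of two points of $K$ lies in $K$, and its distance from either point is at most $d(\theta,\theta')$. Hence

$$\theta,\theta'\in K,\quad d(\theta,\theta')\le1\quad\Longrightarrow\quad\|\theta-\theta'\|_1\le2r.\tag{2.4}$$

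**Theorem 1.** *If $T$ is symmetric and $\Sigma$ is solid and quadratically convex, then $R(T,\Sigma)\ge\omega(T)/96$.*

**Proof.** Take $\theta,\theta'\in K$ with $d(\theta,\theta')\le1$, and cut the segment between them into 24 equal pieces. On one piece, with endpoints $u,u'$, the increment $D=|F(u)-F(u')|$ is at least $|F(\theta)-F(\theta')|/24$.

The $L_2$ distance between the square roots of the densities (2.1) at $u_j$ and $u_j'$ is at most $\frac12|\int_{u_j}^{u_j'}I_j^{1/2}|$. Squared Hellinger distances are subadditive over products. By Lemma 1 and (2.3), the squared Hellinger distance between the two laws of $y$ is therefore at most $6d^2(u,u')\le1/4$, and their total variation distance is at most $1/2$.

Since $T$ is constant on each hypercube, any estimator errs by at least $D/2$ with probability at least $1/4$ under one of the two laws. Thus $R\ge D/4$. ∎

This is Fan's argument with two hypercubes in place of one. His bound corresponds to $\theta'=0$ and $\theta=(l^2,\dots,l^2,0,\dots,0)$. The rest of the paper is concerned with attaining it.

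## 3. Interpolation estimators

We first express (1.3) in terms of the squares, by the device of Whitney (1943).

**Lemma 2.** *For $T\in\mathcal S$ there is a twice continuously differentiable $F$ on $[0,\infty)^n$ such that $T(x)=F(x^2)$ for $\|x\|^2\le2$ and*

$$|\partial_jF|\le C,\qquad|\partial_i\partial_jF|\le C\qquad\text{for all }i,j.\tag{3.1}$$

Our estimator is built from coordinatewise estimates $\hat\theta_j=\psi_j(|y_j|)$ of the squares. Let $m_j=E_x\hat\theta_j$ and $v_j=\operatorname{Var}_x\hat\theta_j$. In this section $\Sigma$ is any subset of the unit ball.

**Assumption A.** Each $\psi_j$ is nondecreasing and $E_0\hat\theta_j=0$. For some $0<\rho\le1$ and all $x\in\Sigma\cup\{0\}$,

$$\sum_j|m_j-x_j^2|\le\rho,\qquad\sum_jv_j\le\rho^2,\qquad\sum_jE_x(\hat\theta_j-m_j)^4\le\rho^4 .$$

Choose $h\in[\rho^2,\rho]$. With $\tau_j^2=\operatorname{Var}_0\hat\theta_j$, define the meshes and shifts

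$$h_j=h+3\tau_j,\qquad b_j=2\tau_j^2/h_j .\tag{3.2}$$

Then $\|b\|_1\le2\rho^2/h$.

For $t\ge0$ and $l=0,1,2,\dots$, let $q_l(t)=(1-|t-l|)_+$. For $t<0$, let $q_0(t)=1-t$, $q_1(t)=t$, and $q_l(t)=0$ for $l\ge2$. For a function $\Phi$ on $[0,\infty)^n$ and $u\in\mathbb R^n$, put

$$\mathcal I\Phi(u)=\sum_{l_1,\dots,l_n\ge0}\Phi(l_1h_1,\dots,l_nh_n)\prod_jq_{l_j}(u_j/h_j).$$

This is the multilinear interpolant of $\Phi$, with the first cell continued linearly to negative arguments. It reproduces affine functions. The estimator is

$$\hat T=2\,\mathcal IF(\hat\theta+b)-\mathcal IF(\hat\theta+2b).\tag{3.3}$$

The two shifts are combined so that their first-order effect cancels.

The absolute values of the interpolation weights can have a very large sum, so $\hat T$ cannot be controlled term by term. The next lemma compares the interpolant with an ordinary evaluation of $\Phi$ at a random point of the orthant.

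**Lemma 3.** *Under Assumption A, fix $x\in\Sigma$ and $\beta\in\{b,2b\}$. There are independent nonnegative random variables $V_j$ with*

$$EV_j=m_j+\beta_j,\qquad\sum_jEV_j\le6,\qquad\sum_j\operatorname{Var}V_j\le22h,\tag{3.4}$$

*such that, for every $\Phi$ of at most linear growth,*

$$E_x\,\mathcal I\Phi(\hat\theta+\beta)=E\Phi(V),\qquad E_x[\mathcal I\Phi(\hat\theta+\beta)]^2\le E\Phi(V)^2 .\tag{3.5}$$

*The same holds for interpolation in any subset of the coordinates.*

The law of $V$ depends on $x$, and $V$ is used only in the analysis.

**Theorem 2.** *Let $T\in\mathcal S$, let Assumption A hold, and take $h=\rho^{4/3}$. For every $x\in\Sigma$, with $\theta=x^2$,*

$$\hat T-T(x)=\sum_j\partial_jF(\theta)(\hat\theta_j-\theta_j)+\Delta,\qquad(E_x\Delta^2)^{1/2}\le C\rho^{4/3}.\tag{3.6}$$

*In particular, $R(T,\Sigma)\le C\rho$.*

So $\hat T$ behaves as if we were estimating the quadratic functional with weights $\partial_jF(x^2)$, although these weights are unknown.

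Theorem 2 does not need convexity. Applied to thresholded squares, of the kind used by Cai and Low (2005), it gives the following.

**Corollary 1.** *Let $\sigma_j=\sigma$, and let $\Sigma$ consist of the points of the unit ball with at most $k$ nonzero coordinates, where $1\le k\le\sqrt n$. For every $T\in\mathcal S$,*

$$R(T,\Sigma)\le C\{\sigma+\sigma^2k\log(1+n/k^2)\}.$$

As long as it is bounded, this is the minimax rate for $Q$ itself (Collier, Comminges and Tsybakov (2017)).

## 4. Quadratically convex sets

We need one fact about functionals that are linear in $\theta$. It belongs to the theory of Donoho and Nussbaum (1990), and we claim no novelty for it. We prove the form we need by a saddle point argument in the manner of Juditsky and Nemirovski (2009).

**Lemma 4.** *Let $K'\subset[0,\infty)^n$ be nonempty, compact and convex, and let $a\in\mathbb R^n$. Let $\omega_a$ be the modulus (2.2) of $\langle a,\theta\rangle$ over $K'$. There is $g\in\mathbb R^n$ such that, for all $\theta,\theta'\in K'$ and all $x$ with $x^2\in K'$,*

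$$\langle a-g,\theta-\theta'\rangle\le\omega_a,\qquad\operatorname{Var}_x\sum_jg_jy_j^2\le8\omega_a^2 .\tag{4.1}$$

*Hence, for a suitable constant $g_0$, the estimator $g_0+\sum g_jy_j^2$ of $\langle a,\theta\rangle$ has root mean squared error at most $3\omega_a$ on $K'$.*

**Theorem 3.** *Let $T\in\mathcal S$, let $\Sigma$ be a solid, quadratically convex subset of the unit ball, and let $r=\omega(Q)$. For all $n$ and all noise levels,*

$$c\,\omega(T)\le R(T,\Sigma)\le C\Big[\omega(T)+r\min\big\{1,\ (r\log(n+1))^{1/3}\big\}\Big].\tag{4.2}$$

Thus two hypercubes capture the difficulty of the full problem whenever $\omega(T)\ge r^{4/3}\log^{1/3}(n+1)$. Section 6 shows that some remainder in (4.2) is necessary.

By (2.4) and (3.1), $\omega(T)\le Cr$. Also $Q/2\in\mathcal S$. We therefore have a statement in which the dimension plays no part.

**Corollary 2.** *For every solid, quadratically convex subset $\Sigma$ of the unit ball,*

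$$\sup_{T\in\mathcal S}R(T,\Sigma)\asymp R(Q,\Sigma)\asymp r,$$

*with universal constants. Along any sequence of such problems, the functionals in $\mathcal S$ can be estimated with uniformly vanishing risk if and only if $r\to0$.*

Fan showed that a large undetectable hypercube prevents consistent estimation of a symmetric functional. Corollary 2 says that for the class $\mathcal S$, indistinguishable hypercubes are the only obstruction. It also carries his rates over to nonquadratic functionals.

**Corollary 3.** *Let $y_j=x_j+\sigma z_j$, $j\ge1$, and fix $q\ge0$. Let $T$ be symmetric and four times continuously Fréchet differentiable in the norm $(\sum j^qx_j^2)^{1/2}$, with derivatives bounded on bounded sets. As $\sigma\to0$,*

$$R^2(T,\Sigma)=\begin{cases}O\big(\sigma^2+\sigma^{4-4(2q+1)/(4p-1)}\big),&\Sigma=\{|x_j|\le j^{-p}\},\ \ p>(q+1)/2,\\[3pt]O\big(\sigma^2+\sigma^{8(p-q)/(2p+1)}\big),&\Sigma=\{\sum j^px_j^2\le1\},\ \ p>q.\end{cases}$$

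## 5. Comparison with the theory of general smooth functionals

The effect of symmetry is clearest when $\sigma_j=\sigma$ and $\Sigma$ is the unit ball $\mathbb B$. In that case

$$r\asymp\min\{1,\ \sigma+\sqrt n\,\sigma^2\}.\tag{5.1}$$

The upper bound follows from the Cauchy–Schwarz inequality. For the lower bound, compare $0$ with the vector whose coordinates all equal $\min(\sigma^2n^{-1/2},n^{-1})$, and compare $e_1$ with $(1-\sigma)_+e_1$. Here $e_1,\dots,e_n$ are the coordinate vectors.

Define

$$B_T(x)=\sigma^2\|\nabla T(x)\|^2+\frac{\sigma^4}2\sum_j[\partial_j^2T(x)]^2 .$$

**Theorem 4.** *Let $\sigma_j=\sigma$, and let $n$ and $\sigma$ vary in any way such that $\nu^2=\sigma^2+n\sigma^4\to0$. Then, uniformly over $T\in\mathcal S$,*

$$R^2(T,\mathbb B)=\max_{\|x\|\le1}B_T(x)+o(\nu^2).\tag{5.2}$$

*This risk is attained by (3.3) with $\hat\theta_j=y_j^2-\sigma^2$ and $h=(4\nu)^{4/3}$. Along any sequence with $T\in\mathcal S$, $x\in\mathbb B$ and $B_T(x)/\nu^{8/3}\to\infty$, the ratio $(\hat T-T(x))/B_T(x)^{1/2}$ converges in law to $N(0,1)$.*

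The first term of $B_T$ is the Cramér–Rao bound. The second is the contribution of hypercubes with small edges. It involves only the diagonal of the Hessian.

Without symmetry, Koltchinskii and Zhilova (2021) showed that the largest minimax mean squared error on $\mathbb B$, over functionals of Hölder norm at most one in $C^s$ with $s>1$, is of order $\min\{1,\sigma^2+(n\sigma^2)^s\}$. Table 5.1 compares the resulting conditions as $\sigma\to0$. Each entry is necessary and sufficient for the class as a whole.

**Table 5.1: Admissible dimensions on the unit ball**

| | $C^s$, no symmetry | Symmetric class $\mathcal S$ |
|---|---|---|
| Uniform consistency | $n=o(\sigma^{-2})$ | $n=o(\sigma^{-4})$ |
| Mean squared error $O(\sigma^2)$ | $n=O(\sigma^{-2+2/s})$ | $n=O(\sigma^{-2})$ |

When $n$ is proportional to $\sigma^{-2}$, the vector $x$ cannot be estimated consistently, and no finite smoothness guarantees consistency for a general functional. Yet every functional in $\mathcal S$ is estimable at the regular rate.

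## 6. Further remarks

**Remark 1.** Some smoothness beyond the second derivative is needed, and so is some remainder in (4.2). Both follow from an oscillating additive functional, treated with two mixtures as in Lepski, Nemirovski and Spokoiny (1999).

**Proposition 1.** *Let $2<s\le4$, $\sigma_j=\sigma$, $n=\lfloor1/(2\sigma^2)\rfloor$, $A=(8\log n)^{1/2}$ and*

$$T_s(x)=(\sigma/A)^s\sum_j\cos(Ax_j/\sigma).$$

*For all small $\sigma$, $R(T_s,\mathbb B)\ge c\,\sigma^{s-2}A^{-s}$.*

Here $r\asymp\sigma$. For $s<3$, the Hessian of $T_s$ is bounded and $(s-2)$-Hölder in operator norm, uniformly in $\sigma$, but $R(T_s,\mathbb B)/r\to\infty$. So Corollary 2 fails with fewer than three derivatives.

For $s=4$ we have $T_4\in\mathcal S$ and $|\partial_jF|\le\sigma^2$. Then $\omega(T_4)\le C\sigma^3$ by (2.4), while $R(T_4,\mathbb B)\ge cr^2/\log^2(1/r)$. So the remainder in (4.2) cannot be omitted.

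**Remark 2.** The bound $R\le C\rho$ holds under somewhat less smoothness than (3.1).

**Proposition 2.** *Let $T(x)=F(x^2)$, where on $[0,\infty)^n$*

$$|\partial_jF|\le1,\qquad|\partial_jF(\theta)-\partial_jF(\theta')|\le\|\theta-\theta'\|_1^\alpha\qquad\text{for all }j.$$

*If $1/\sqrt2\le\alpha\le1$ and Assumption A holds, then $R(T,\Sigma)\le C\rho$.*

The function $\sin u/u$ is bounded and Lipschitz as a function of $u^2$. It follows that $T_s$ satisfies this Hölder condition, up to a constant, with $\alpha=s/2-1$. The conclusion of Proposition 2 is therefore false for $\alpha<1/2$.

## 7. Discussion

### a) Possible applications

Each of the following functionals belongs to a fixed multiple of $\mathcal S$.

**Example 1.** (Quartic forms) Let $T(x)=\sum a_{ij}x_i^2x_j^2$, with $a_{ij}=a_{ji}$ and $|a_{ij}|\le1$. Suppose that $n\sigma^2\to\infty$ and $n\sigma^4\to0$. Maximizing $\|\nabla F\|^2$ over the simplex in Theorem 4 gives

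$$R^2(T,\mathbb B)=8\sigma^4\max_i\sum_ja_{ij}^2+o(n\sigma^4).$$

**Example 2.** (Information determinants) Let $T(x)=\log\det(I+\sum x_j^2a_ja_j^\top)$, where the $a_j$ are unit vectors in a space of any dimension. Then $0<\partial_jF\le1$, with equality at the origin. In the regime of Example 1, $R^2(T,\mathbb B)\sim2n\sigma^4$.

**Example 3.** (Autocorrelation) Let $x_j$ be the coefficients of a periodic signal $f$ in the real trigonometric basis. Its autocorrelation is

$$\gamma(t)=\int_0^1f(u)f(u+t)\,du=x_1^2+\sum_{k\ge1}(x_{2k}^2+x_{2k+1}^2)\cos2\pi kt .$$

Every functional of $\gamma$ with four continuous bounded derivatives in the supremum norm satisfies (1.2) and, up to a constant, (1.3).

### b) Limitations

We have not determined the least smoothness for which Corollary 2 holds: the range $1/2\le\alpha<1/\sqrt2$ is open. The best power of $r$ in the remainder of (4.2) lies between $4/3$ and $2$. The exact constant is obtained only on the ball with equal noise levels. Finally, (3.3) may require a number of evaluations of $T$ that is exponential in $n$, and we make no claim of computational efficiency.

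## 8. Proofs

**Proof of Lemma 1.** By scaling, take $\sigma_j=1$, and write $\theta_j=x^2$. The score is $\frac12\{y\tanh(xy)/x-1\}$, which is bounded in absolute value by $\frac12\max(y^2,1)$.

For $x^2\le1$ we have $Ey^4\le10$, so $I_j\le11/4$. Revealing the random sign can only increase the information, so $I_j\le1/(4x^2)$. Together these give $I_j\le6/(1+x^2)$. As $x\to0$ the score tends to $(y^2-1)/2$, and $I_j\to1/2$ by dominated convergence. ∎

**Proof of Lemma 2.** If $G$ is symmetric and twice continuously differentiable, then $\partial_jG=0$ at $x_j=0$. Its derivative with respect to $\theta_j=x_j^2$ is therefore

$$\frac{\partial_jG(x)}{2x_j}=\frac12\int_0^1(\partial_j^2G)(x_1,\dots,ux_j,\dots,x_n)\,du .$$

The right side is again symmetric. Applying this identity twice shows that $F_0(\theta)=T(\sqrt\theta)$ has continuous first and second partial derivatives on $\{\theta\ge0:\|\theta\|_1<4\}$, bounded by $1/2$ and $1/4$ respectively.

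Take a fixed smooth $\chi$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Then $F=F_0(0)+(F_0-F_0(0))\chi(\sum\theta_j)$ has the stated properties. ∎

From now on we divide $T$ by a universal constant, so that (3.1) holds with $C=1$.

**Proof of Lemma 3.** Fix $j$, and put $t=(\hat\theta_j+\beta_j)/h_j$ and $g(t)=t(1-t)1\{t\le1\}$. For any real sequence $(\phi_l)$,

$$\Big(\sum_lq_l(t)\phi_l\Big)^2\le\sum_lq_l(t)\phi_l^2-g(t)(\phi_1-\phi_0)^2 .\tag{8.1}$$

For $t\le1$, including negative $t$, this is an identity. For $t>1$ it is Jensen's inequality.

We claim that $E_xg(t)\ge0$. If $\tau_j=0$, then $t=0$ almost surely and there is nothing to prove. Otherwise, consider first $x_j=0$. Since $g(t)\ge t(1-t)$,

$$E_0g(t)\ge\frac{\beta_j(h_j-\beta_j)-\tau_j^2}{h_j^2}\ge0 .$$

The last inequality holds because (3.2) gives $2\tau_j^2/h_j\le\beta_j\le4h_j/9$.

For general $x_j$, the likelihood ratio of $|y_j|$ with respect to its law at $x_j=0$ is

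$$\Lambda(|y_j|)=e^{-x_j^2/2\sigma_j^2}\cosh(x_jy_j/\sigma_j^2),$$

which is nondecreasing. The variable $t$ is also nondecreasing in $|y_j|$, and $E_0t>0$. Hence there is a finite $y_*$ such that $g(t)\le0$ for $|y_j|<y_*$ and $g(t)\ge0$ for $|y_j|>y_*$. It follows that $E_xg(t)\ge\Lambda(y_*)E_0g(t)\ge0$, as claimed.

Let $p_l=E_xq_l(t)$. Taking expectations in (8.1) gives

$$E_x\Big(\sum_lq_l(t)\phi_l\Big)^2\le\sum_lp_l\phi_l^2 .\tag{8.2}$$

Taking $\phi$ to be the indicator of one index shows that $p_l\ge0$. Also $\sum p_l=1$. We can thus define independent variables $V_j$ by $P(V_j=lh_j)=p_l$.

The equality in (3.5) follows from independence. The inequality follows by applying (8.2) to one coordinate at a time, conditionally on the others. All the expectations are finite, since $\sum_l|q_l(t)|(1+l)\le C(1+|t|)$.

It remains to prove (3.4). Since $\sum lq_l(t)=t$, the mean of $V_j$ is $\mu_j=m_j+\beta_j$, and $\sum\mu_j\le1+\rho+4\rho^2/h\le6$. For every real $t$, the sum $\sum l^2q_l(t)$ is at most $t^2+t$ and at most $t^2+1/4$. Therefore

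$$\operatorname{Var}V_j\le v_j+\min(h_j\mu_j,\ h_j^2/4)\le v_j+2h\mu_j+9\tau_j^2,$$

where the last step separates the cases $3\tau_j\le h$ and $3\tau_j>h$. The sum over $j$ is at most $10\rho^2+12h\le22h$. ∎

We use the Efron–Stein inequality in the following form (Boucheron, Lugosi and Massart (2013), Theorem 3.1). If $Z$ is a function of independent variables and $Z_i$ is a function of all but the $i$th, then $\operatorname{Var}Z\le\sum E(Z-Z_i)^2$.

**Lemma 5.** *Let $X=\sum\xi_i$ be a finite sum of independent random vectors in $[0,\infty)^n$, and let $M=\sum E\|\xi_i-E\xi_i\|_1^2$. If the first and second partial derivatives of $H$ are bounded by $L_1$ and $L_2$, then*

$$|EH(X)-H(EX)|\le L_2M/2,\qquad\operatorname{Var}H(X)\le L_1^2M.\tag{8.3}$$

*Moreover, for every $j$,*

$$E[\partial_jF(X)-\partial_jF(EX)]^2\le9M.\tag{8.4}$$

**Proof.** Following Lindeberg, replace the $\xi_i$ by their means one at a time. At each step the linear Taylor term has mean zero, and the remainder is at most $L_2\|\xi_i-E\xi_i\|_1^2/2$. This proves the first bound. The second is the Efron–Stein inequality.

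For (8.4), consider

$$D_j(u)=\{F(u+te_j)-F(u)\}/t .\tag{8.5}$$

This function is within $t/2$ of $\partial_jF$, and it satisfies the hypothesis with $L_1=1$ and $L_2=2/t$. So the root mean square of the difference in (8.4) is at most $t+\sqrt M+M/t$. Take $t=\sqrt M$. ∎

**Proof of Theorem 2.** Fix $x$, and let $a=\nabla F(\theta)$ and $H(u)=F(u)-\langle a,u\rangle$. Since $\mathcal I$ reproduces linear functions,

$$\hat T=\langle a,\hat\theta\rangle+2\,\mathcal IH(\hat\theta+b)-\mathcal IH(\hat\theta+2b).\tag{8.6}$$

It suffices to show that, for $\beta\in\{b,2b\}$, the variable $Z=\mathcal IH(\hat\theta+\beta)$ is within $Ch$ of $H(\theta)$ in root mean square.

Put $\mu=m+\beta=EV$. Then $\mu\ge0$ and

$$\|\mu-\theta\|_1\le\rho+4\rho^2/h\le5\sqrt h .\tag{8.7}$$

*Bias.* By Lemma 3 and (8.3), $|EZ-H(\mu)|\le11h$. Since $\nabla H(\theta)=0$, we also have $|H(\mu)-H(\theta)|\le\|\mu-\theta\|_1^2/2\le Ch$.

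*Variance.* Let $\eta_j=\hat\theta_j-m_j$, and obtain $Z_j$ from $Z$ by replacing $\hat\theta_j$ with $m_j$. Let $\mathcal I_j$ denote interpolation in the $j$th coordinate only, and write that coordinate first. Then $Z-Z_j$ is the interpolant, in the other coordinates $u$, of

$$G_j(u)=\mathcal I_jH(\mu_j+\eta_j,u)-\mathcal I_jH(\mu_j,u).$$

The slope of $\mathcal I_jH(\cdot,u)$ at a point $t$ is an average of $\partial_jH(\cdot,u)$ over points within $h_j$ of $t_+$. As $\mu_j\ge0$ and $|\partial_j^2H|\le1$,

$$|G_j(u)|\le|\eta_j|\,\big\{|\partial_jH(\mu_j,u)|+h_j+|\eta_j|\big\}.$$

Apply (3.5) to the other coordinates, conditionally on $\eta_j$. This gives

$$E(Z-Z_j)^2\le3v_j\big\{E[\partial_jH(\mu_j,V_{-j})]^2+h_j^2\big\}+3E\eta_j^4 .$$

Now $\partial_jH(\mu_j,V_{-j})=\partial_jF(\mu_j,V_{-j})-\partial_jF(\theta)$. By (8.4), (3.4) and (8.7), its mean square is at most $Ch$. Also $h_j^2\le16\rho^2\le16h$. The Efron–Stein inequality therefore yields

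$$\operatorname{Var}Z\le C(\rho^2h+\rho^4)\le Ch^2 .$$

This proves (3.6). By Assumption A, the sum in (3.6) has mean square at most $2\rho^2$, which gives the last assertion. ∎

**Proof of Corollary 1.** Let $\kappa=2\log(1+n/k^2)$ and

$$\hat\theta_j=(y_j^2-\kappa\sigma^2)_+-E_0(y_j^2-\kappa\sigma^2)_+ .$$

This differs from $y_j^2-\sigma^2$ by at most $\kappa\sigma^2$, and it is unbiased when $x_j=0$. So the total bias is at most $k\kappa\sigma^2$.

Let $p=2$ or $4$. When $x_j=0$, the $p$th central moment is at most $C\sigma^{2p}e^{-\kappa/2}\le C\sigma^{2p}k^2/n$. For the other coordinates it is at most $C(\sigma^4+\sigma^2x_j^2)^{p/2}$, because $\hat\theta_j$ is a 1-Lipschitz function of $y_j^2$.

Thus the bounds of Assumption A hold with $\rho=C(\sigma+k\kappa\sigma^2)$. If $\rho\le1$, apply Theorem 2. Otherwise use the constant estimator $F(0)$, whose error is at most 1. ∎

**Proof of Lemma 4.** By (2.3), for all $\theta,\theta'\in K'$,

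$$\langle a,\theta-\theta'\rangle\le\omega_a\{1+d^2(\theta,\theta')\}.$$

If $\omega_a=0$, take $g=0$. Otherwise define

$$\Psi(g;\theta,\theta')=\langle a-g,\theta-\theta'\rangle+\frac1{4\omega_a}\sum_jg_j^2\{\sigma_j^4+\sigma_j^2(\theta_j+\theta_j')\}.$$

Its minimum over $g$ is $\langle a,\theta-\theta'\rangle-\omega_ad^2(\theta,\theta')$, which is at most $\omega_a$.

The function $\Psi$ is convex and coercive in $g$, and affine on the compact convex set $K'\times K'$. By the minimax theorem, a single $g$ satisfies $\Psi\le\omega_a$ for all pairs. This gives the first inequality of (4.1).

Setting $\theta'=\theta$ gives the second, since $\operatorname{Var}y_j^2=2\sigma_j^4+4\sigma_j^2\theta_j$. Finally, $g_0$ can be chosen so that the bias is at most $\omega_a/2$ throughout $K'$. ∎

**Proof of Theorem 3.** The lower bound is Theorem 1. If $r=0$, then $K=\{0\}$. If $r>1/24$, the constant estimator $F(0)$ suffices. So assume $0<r\le1/24$.

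*Step 1: the bound $Cr$.* Apply Lemma 4 to $K$ and $a=(1,\dots,1)$. Taking $\theta'=0$ and using solidity gives $\sum(1-g_j)_+\theta_j\le r$ on $K$. Put

$$w_j=\min\{(g_j)_+,1\},\qquad\hat\theta_j=w_j(y_j^2-\sigma_j^2).$$

The total bias is at most $r$ and the total variance is at most $8r^2$. The fourth central moment of a squared normal variable is at most 15 times its squared variance. Hence Assumption A holds with $\rho=6r$, and $R\le Cr$ by Theorem 2.

It remains to prove that $R\le C\{\omega(T)+r\varepsilon\}$ when $\varepsilon=(r\log(n+1))^{1/3}\le1$.

Let $y_j^\pm=y_j\pm\sigma_j\zeta_j$, with auxiliary independent standard normal $\zeta_j$. These are two independent samples with variances $2\sigma_j^2$. The randomization can be averaged out at the end without increasing the risk. By (2.3), doubling the variances multiplies any modulus over a convex set by at most 4. So Step 1 provides estimates $\hat\theta^\pm$ that satisfy Assumption A with $\rho=24r$.

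*Step 2: a convex set on which $\nabla F$ is nearly constant.* Let $k=\lceil\varepsilon^{-2}\rceil$. For $u$ in the simplex, let $S_k$ be the sum of $k$ independent vectors, each equal to $e_i$ with probability $u_i$ and to $0$ with probability $1-\|u\|_1$.

Take $D_j$ from (8.5) with $t=k^{-1/2}$, and let $P_j(u)=E_uD_j(S_k/k)$ be its Bernstein polynomial. Lemma 5 applies with $M\le4/k$ and gives

$$|P_j(u)-\partial_jF(u)|\le5k^{-1/2}\le5\varepsilon .\tag{8.8}$$

Moreover,

$$\partial_iP_j(u)=k\,E_u\big[D_j((S_{k-1}+e_i)/k)-D_j(S_{k-1}/k)\big].$$

So all the gradients $\nabla P_j(u)$ lie in the convex hull of one set $\mathcal G\subset[-1,1]^n$. This set is indexed by $j$ and the value of $S_{k-1}$, and has at most $(n+1)^k$ elements.

For $g\in\mathcal G$, the variable $\langle g,\hat\theta^--\theta\rangle$ is a polynomial of degree at most two in Gaussian variables, with $L_2$ norm at most $2\rho$. Any such polynomial $X$ satisfies $P(|X|>t\|X\|_{L_2})\le e^{-ct}$ for $t\ge2$ (Janson (1997), Theorem 6.7). By a union bound, with probability at least $1-r^4$,

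$$\max_{g\in\mathcal G}|\langle g,\hat\theta^--\theta\rangle|\le Cr\{k\log(n+1)+\log(1/r)\}\le C_1\varepsilon,\tag{8.9}$$

where $C_1$ is universal.

Round $\hat\theta^-$ to a point $\tilde\theta$ of a fixed countable grid, with $\|\tilde\theta-\hat\theta^-\|_1\le\varepsilon$. This makes all later choices measurable. Define

$$K'=\Big\{u\in K:\ \max_{g\in\mathcal G}|\langle g,\tilde\theta-u\rangle|\le(C_1+1)\varepsilon\Big\}.$$

The set $K'$ is compact and convex, and it contains $\theta$ on the event (8.9). Integrating $\nabla P_j$ along a segment and using (8.8), we find

$$\|\nabla F(u)-\nabla F(u')\|_\infty\le C\varepsilon\qquad(u,u'\in K').\tag{8.10}$$

*Step 3: replacing the linear term.* If $K'$ is empty, use $F(0)$. Otherwise let $a$ be the value of $\nabla F$ at some point of $K'$. By (8.10) and (2.4), the modulus of $\langle a,\cdot\rangle$ over $K'$ is at most $\omega(T)+Cr\varepsilon$.

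From the sample $y^+$, compute the estimator $\hat L$ of Lemma 4 for $a$ and $K'$, and the estimator $\hat T$ of Theorem 2. Set

$$T^*=\hat T-\langle a,\hat\theta^+\rangle+\hat L .$$

By (3.6),

$$T^*-T(x)=\Delta+\langle\nabla F(\theta)-a,\ \hat\theta^+-\theta\rangle+(\hat L-\langle a,\theta\rangle).$$

Condition on $y^-$ and suppose that (8.9) holds. The three terms then have root mean squares at most $Cr^{4/3}$, $Cr\varepsilon$ and $C\{\omega(T)+r\varepsilon\}$. Note that $r^{4/3}\le Cr\varepsilon$.

Finally, truncate $T^*$ to $[F(0)-1,F(0)+1]$, an interval that contains $T(x)$. The failure of (8.9) then adds at most $4r^4$ to the mean squared error. ∎

**Proof of Corollary 3.** Rescale the $j$th coordinate by a constant multiple of $j^{q/2}$, so that $\Sigma$ lies in the unit ball. After division by a constant, the restriction of $T$ to the first $n$ coordinates belongs to $\mathcal S$ for every $n$.

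By Lemma 2 and continuity, discarding the later coordinates changes $T$ by at most $C\sum_{j>n}x_j^2$. This tends to zero uniformly on $\Sigma$. Apply Corollary 2 and let $n\to\infty$. We find that $R(T,\Sigma)$ is at most a constant times the minimax risk for $\sum j^qx_j^2$ in the original coordinates. The stated rates are those obtained for that functional by Fan (1991). ∎

**Proof of Theorem 4.** Let

$$W(\theta)=\sum_j[\partial_jF(\theta)]^2(2\sigma^4+4\sigma^2\theta_j).$$

Since $\partial_jT=2x_j\partial_jF$ and $\partial_j^2T=2\partial_jF+4\theta_j\partial_j^2F$, we have $|W(x^2)-B_T(x)|\le C\sigma^4$ on $\mathbb B$.

*Upper bound and normality.* Assumption A holds with $\rho=4\nu$. The sum in (3.6) has mean zero and variance $W(\theta)$. So the mean squared error is $W(\theta)+O(\nu^{7/3})$, uniformly in $x$ and $T$.

The $p$th cumulant of $y_j^2$ is $2^{p-1}(p-1)!\,(\sigma^{2p}+p\sigma^{2p-2}\theta_j)$. For $p\ge3$, the $p$th cumulant of the sum in (3.6) is therefore $O(\sigma^{2(p-2)}W(\theta))$. If $W(\theta)/\nu^{8/3}\to\infty$, these cumulants vanish after standardization, and $\Delta/W(\theta)^{1/2}\to0$ in probability. This proves normality.

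*Lower bound.* Let $\theta$ maximize $W$ on the simplex. Arguing along subsequences, we may assume that $W(\theta)/\nu^2$ is bounded away from zero, since otherwise there is nothing to prove.

We first move to a point whose coordinates are either zero or much larger than $\sigma^2$. Let $k=\lceil1/\sigma\rceil$, and generate $S_k$ from $\theta$ as in the proof of Theorem 3. By exchangeability of the summands,

$$EW(S_k/k)=\sum_j\Big\{2\sigma^4E[\partial_jF(S_k/k)]^2+4\sigma^2\theta_jE[\partial_jF((S_{k-1}+e_j)/k)]^2\Big\}.$$

By (8.4) and (3.1), this equals $W(\theta)+O(\nu^2k^{-1/2})$. Fix a value of $S_k$ at which $W(S_k/k)$ is at least its mean, and put $\theta^0=(1-\sqrt\nu)S_k/k$. Define

$$s_j=\begin{cases}2\sigma^4,&\theta_j^0=0,\\4\sigma^2\theta_j^0,&\theta_j^0>0,\end{cases}\qquad W^0=\sum_js_j[\partial_jF(\theta^0)]^2 .$$

On the simplex, $W$ is Lipschitz in the $l_1$ norm with constant $C\nu^2$. Also $\theta^0$ has at most $k$ nonzero coordinates. Hence

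$$W^0\ge W(\theta^0)-2k\sigma^4\ge W(\theta)-o(\nu^2).$$

Let $\delta_j=s_j\partial_jF(\theta^0)/\sqrt{W^0}$, so that $\|\delta\|_1=O(\nu)$. For fixed $L$, consider the path

$$\theta_j(t)=\theta_j^0+L|\delta_j|+t\delta_j,\qquad|t|\le L .$$

It lies in the simplex for small $\nu$. Given $t$, let $x$ be uniform on the hypercube of $\theta(t)$.

If $\theta_j^0=0$, then $\theta_j(t)=O(\sigma^4/\nu)=o(\sigma^2)$, uniformly in $j$ and $t$. Otherwise $\theta_j(t)\ge\theta_j^0$. By Lemma 1, the Fisher information for $t$ is at most

$$(1+o(1))\sum_j\delta_j^2/s_j=1+o(1).$$

Also, by (3.1),

$$\frac{d}{dt}F(\theta(t))=\sqrt{W^0}+O(\nu^2).$$

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk below by the square of the average derivative, divided by the sum of the average information and the information of the prior. The prior density $L^{-1}\cos^2(\pi t/2L)$ has information $\pi^2/L^2$. Therefore

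$$R^2(T,\mathbb B)\ge\frac{W(\theta)-o(\nu^2)}{1+o(1)+\pi^2/L^2}.$$

Let $\nu\to0$ and then $L\to\infty$. ∎

**Proof of Proposition 1.** Let $\varphi$ be the standard normal density. Under two priors, let the $u_j=x_j/\sigma$ be independent with densities

$$\varphi(u)(1\pm\cos Au)/(1\pm e^{-A^2/2}).$$

The convolution of $\varphi(u)\cos Au$ with $\varphi$ is $e^{-A^2/4}\cos(Ay/2)$ times the $N(0,2)$ density. The two laws of the data are therefore within $Cne^{-A^2/4}=C/n$ in total variation.

By Chebyshev's inequality, $\|x\|^2\to1/2$ and $n^{-1}\sum\cos Au_j\to\pm1/2$ in probability. So both priors concentrate on $\mathbb B$, and with probability tending to one their values of $T_s$ are separated by $n(\sigma/A)^s/2$. The testing argument of Theorem 1 completes the proof. ∎

**Proof of Proposition 2.** Use (3.3) with $h=\rho^{1/\alpha}$, which lies in $[\rho^2,\rho]$. Decompose the estimator as in (8.6), and keep the notation of that proof.

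All slopes of $\mathcal I_jH$ are at most 2 in absolute value. So (3.5) and the Efron–Stein inequality give $\operatorname{Var}Z\le4\rho^2$.

For the bias, replace the $V_j$ by their means one at a time. Use $|u|^{1+\alpha}\le h^\alpha|u|+h^{\alpha-1}u^2$, together with $E|V_j-\mu_j|\le2\mu_j$ and (3.4). This gives

$$|EZ-H(\mu)|\le\sum_jE|V_j-\mu_j|^{1+\alpha}\le Ch^\alpha=C\rho .$$

Finally, $\|\mu-\theta\|_1\le5\rho^{2-1/\alpha}$ and $\nabla H(\theta)=0$, so

$$|H(\mu)-H(\theta)|\le C\rho^{(2-1/\alpha)(1+\alpha)}.$$

The exponent is at least 1 when $2\alpha^2\ge1$. The linear term in (8.6) has root mean squared error at most $\sqrt2\,\rho$, as before. ∎
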